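\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Optimal sample complexity and near-optimal measurement configurations\\ for estimating density matrix elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the sample complexity of estimating any prescribed set of off-diagonal elements of an unknown $d$-dimensional density matrix. Selective tomography and classical shadows estimate $K$ elements to additive error $\epsilon$, with failure probability $\delta$, from $O(\epsilon^{-2}\log(K/\delta))$ samples. We prove that the optimum is $\Theta(\epsilon^{-2}\log(\min\{\Delta,1/\epsilon\}/\delta))$ for every target set, where $\Delta$ is the largest number of targets in one row. Nonadaptive single-copy measurements attain this bound, and collective measurements cannot improve it. In particular, all $d^2$ elements can be estimated at once from a number of samples that does not depend on $d$. We also determine, up to logarithmic factors, how many measurement bases this task requires on qubit systems. The answer is $\min\{d,1/\epsilon\}$ for nonadaptive Clifford bases and $\min\{d,1+1/(\epsilon\sqrt d)\}$ for arbitrary bases, and both are achieved with the optimal number of samples. Thus about $\epsilon^{-2/3}$ bases suffice for any number of qubits, and two bases suffice when $d$ is large.
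\end{abstract}

\maketitle

\section{Introduction}

An unknown quantum state can be learned only by measuring many copies of it. Two costs dominate such an experiment: the number of copies consumed, and the number of different configurations in which the apparatus has to be set. For a reconstruction of a general state in trace distance, both grow polynomially with the dimension $d$.

Often only some elements $\rho_{jk}$ of the density matrix are wanted, each to a given additive error. Direct measurement protocols~\cite{lundeen,thekkadath,calderaro} and selective protocols~\cite{patel,lee} address this task with measurements tailored to the chosen elements. Their cost generally grows with the number $K$ of targets, because data taken for one group of elements say little about another.

Randomized measurements avoid most of this growth. Morris and Daki\'c~\cite{morris} showed that a single record of measurements in mutually unbiased bases (MUBs) gives $K$ elements to error $\epsilon$ from $O(\epsilon^{-2}\log K)$ samples, and hence all elements from $O(\epsilon^{-2}\log d)$ samples. Wang~\cite{wang} obtained these rates from classical shadows~\cite{hkp} with random Clifford or biased MUB measurements. That protocol, called DMP-ST, uses $O(\epsilon^{-2}\log(K/\delta))$ samples and up to as many configurations. To our knowledge these are the best published sample bounds for general states and target sets. The factor $\log K$ is necessary for single-copy estimation of certain families of observables~\cite{hkp,lowe}, but those families do not consist of matrix elements. For the amplitudes of a pure state, the corresponding problem has been solved up to polylogarithmic factors~\cite{apeldoorn}.

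In this work we show that neither $K$ nor $d$ is the relevant parameter. Let $\Delta$ be the largest number of target elements in one row of $\rho$. We prove that, for \emph{every} set of off-diagonal targets, the optimal number of samples is
\begin{equation}\label{eq:main}
\Theta\!\left(\frac{1}{\epsilon^2}\,\ln\frac{\min\{\Delta,1/\epsilon\}}{\delta}\right)
\end{equation}
(Theorem~\ref{thm:samples}). The upper bound uses nonadaptive single-copy measurements. The lower bound holds for all collective measurements, even on pure states. As a special case, the measurements of DMP-ST yield the entire matrix from $O(\epsilon^{-2}\log(1/\epsilon\delta))$ samples, for any number of qubits.

We then reduce the number of configurations while keeping the number of samples optimal. Up to logarithmic factors, estimating all elements of a state of dimension $d=2^n$ takes
\[
\min\{d,1/\epsilon\}\ \text{ nonadaptive Clifford bases},
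\qquad\text{or}\qquad
\min\Big\{d,\;1+\frac{1}{\epsilon\sqrt d}\Big\}\ \text{ arbitrary bases}
\]
(Theorems~\ref{thm:clifford} and~\ref{thm:bases}). Reference~\cite{wang} also derives an $O(\epsilon^{-2}d^3\log d)$ bound in trace distance. The logarithm in that bound is already known to be removable~\cite{chokim25}, so we consider only entrywise error.

\section{Information contained in the diagonal}

Throughout, $d\ge2$, $0<\epsilon\le1/10$ and $0<\delta\le1/3$. All implied constants are absolute, and $C$ denotes an absolute constant that may change from line to line. We write
\[
p_j=\rho_{jj},\qquad \Lambda=\ln\frac{\min\{d,1/\epsilon\}}{\delta},\qquad \ell=\ln(2d).
\]
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

A \emph{target set} $\cT$ is a nonempty set of unordered pairs $\{j,k\}$ with $j\neq k$. We regard it as a graph on $\{0,\dots,d-1\}$ with $K$ edges and maximum degree $\Delta$. A protocol \emph{estimates} a set of elements if, for every state $\rho$, with probability at least $1-\delta$, its output satisfies $|\hat\rho_{jk}-\rho_{jk}|\le\epsilon$ for all of these elements simultaneously. Dividing $\delta$ by a constant changes our bounds only by constant factors, so we combine a bounded number of failure events without comment. Different batches of data always use fresh copies.

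\subsection{Estimating the Diagonal Elements}

Let $\hat p_j$ be the frequency of outcome $j$ in $N$ computational-basis measurements. It is a classical fact that no union bound over $j$ is needed.

\begin{lemma}\label{lem:diag}
If $N\ge2\eta^{-2}\ln(2/\delta)$, then $\max_j|\hat p_j-p_j|\le\eta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}, the empirical and true distribution functions differ somewhere by more than $t$ with probability at most $2e^{-2Nt^2}$. Each $p_j$ is a difference of two values of the distribution function. Take $t=\eta/2$.
\end{proof}

\subsection{Locating the Large Off-diagonal Elements}

Positivity of $\rho$ gives
\begin{equation}\label{eq:psd}
|\rho_{jk}|\le\sqrt{p_jp_k}\le\tfrac12(p_j+p_k).
\end{equation}
Threshold tomography~\cite{binosi} uses this inequality to decide which elements to measure. We use the same test in post-processing, to decide which elements enter a union bound.

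\begin{lemma}\label{lem:screen}
From $O(\Lambda/\epsilon^2)$ computational-basis measurements one can compute a symmetric set $\cC$ of off-diagonal positions, with $|\cC|\le4\min\{d,1/\epsilon\}^2$, such that with probability at least $1-\delta$
\begin{equation}\label{eq:screen}
|\rho_{jk}|\le\epsilon\qquad\text{for all }(j,k)\notin\cC,\ j\ne k.
\end{equation}
\end{lemma}

\begin{proof}
If $d\le1/\epsilon$, take all off-diagonal positions. Otherwise take $N=\lceil8\epsilon^{-2}\ln(1/\epsilon^2\delta)\rceil$ and
\[
\cC=\{(j,k):j\ne k,\ \hat p_j\hat p_k\ge\epsilon^2/4\}.
\]
Since $\sum_{j,k}\hat p_j\hat p_k=1$, we have $|\cC|\le4/\epsilon^2$. At most $\epsilon^{-2}$ indices have $p_j>\epsilon^2$. For each of them the Chernoff bound gives $\Pr[\hat p_j<p_j/2]\le e^{-Np_j/8}\le\epsilon^2\delta$. So, with probability at least $1-\delta$, all of them satisfy $\hat p_j\ge p_j/2$. On this event, suppose $|\rho_{jk}|>\epsilon$. Then $p_jp_k>\epsilon^2$ by Eq.~\eqref{eq:psd}, so both $p_j$ and $p_k$ exceed $\epsilon^2$. Hence $\hat p_j\hat p_k>\epsilon^2/4$ and $(j,k)\in\cC$.
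\end{proof}

\section{Estimating any set of density matrix elements with optimal sample complexity}

\subsection{Classical Shadows from Flat Bases}

Call an orthonormal basis $B=\{\ket{v_b}\}$ \emph{flat} if $|\langle j|v_b\rangle|=d^{-1/2}$ for all $j$ and $b$. To the outcome $b$ we attach the \emph{snapshot} $Q=d\proj{v_b}$. All entries of $Q$ have modulus one; this is the estimator of Ref.~\cite{morris}. Given the basis, the mean of $Q$ is $\Phi_B(\rho)$, where
\[
\Phi_B(A)=d\sum_b\bra{v_b}A\ket{v_b}\,\proj{v_b}.
\]
Every diagonal entry of $\Phi_B(A)$ equals $\tr A$. We use two kinds of random flat bases.

\begin{itemize}
\item \textbf{Random MUB measurements} ($d=2^n$). There are $d$ symmetric $n\times n$ matrices $\Gamma_t$ over $\mathbb F_2$ whose pairwise differences are invertible. For each $t$, take the joint eigenbasis of the commuting Pauli operators $X^aZ^{\Gamma_ta}$, $a\in\mathbb F_2^n$. These $d$ bases and the computational basis form a complete set of MUBs~\cite{bbrv}. We choose $t$ uniformly.

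\item \textbf{Permuted Fourier measurements} (any $d$). Choose a uniform permutation $\tau$ of $\mathbb Z_d$ and independent uniform phases $z_j\in\{\pm1,\pm i\}$. Set $\langle j|v_b\rangle=d^{-1/2}z_j\,\omega^{b\tau(j)}$, where $\omega=e^{2\pi i/d}$.
\end{itemize}

The biased MUB scheme of Ref.~\cite{wang} is the equal mixture of the first kind and the computational basis. Equation~\eqref{eq:sketch} below shows that the second kind computes a CountSketch~\cite{ccf,pagh} of the matrix elements.

\begin{lemma}\label{lem:flat}
Let $A$ be a $d\times d$ matrix and let $j\ne k$. For both kinds of bases, $\E\,\Phi_B(A)_{jk}=A_{jk}$. The variance $V_{jk}(A)=\E|\Phi_B(A)_{jk}-A_{jk}|^2$ satisfies
\begin{align}
V_{jk}(A)&\le\sum_{x\in\mathbb F_2^n}|A_{x+j+k,\,x}|^2&&\text{for random MUBs},\label{eq:varmub}\\
V_{jk}(A)&\le 4\|A\|_F^2/d&&\text{for permuted Fourier bases}.\label{eq:varfourier}
\end{align}
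\end{lemma}

\begin{proof}
\textit{(1) Random MUBs.} The map $\Phi_B/d$ is the orthogonal projection onto the matrices that are diagonal in $B$. These are spanned by the $d$ orthogonal operators $P_a=X^aZ^{\Gamma_ta}$, so $\Phi_B(A)=\sum_a\tr(P_a^\dagger A)P_a$. Only $a=j+k$ contributes to the $(j,k)$ entry. With $w=\Gamma_ta$ we get
\[
\Phi_B(A)_{jk}=\sum_x(-1)^{w\cdot(x+k)}A_{x+a,\,x}.
\]
Since $a\ne0$, the map $t\mapsto\Gamma_ta$ is injective, so $w$ is uniform on $\mathbb F_2^n$. The term $x=k$ equals $A_{jk}$, and orthogonality of characters gives both claims.

\textit{(2) Permuted Fourier bases.} Summing over $b$ gives
\begin{equation}\label{eq:sketch}
\Phi_B(A)_{jk}=z_j\bar z_k\sum_{(x,y)\,:\ \tau(x)-\tau(y)=\tau(j)-\tau(k)}A_{xy}\,\bar z_xz_y .
\end{equation}
Only pairs with $x\ne y$ occur, and the term $(x,y)=(j,k)$ equals $A_{jk}$. The random variables $\bar z_xz_y$, $x\ne y$, are distinct characters of $\mathbb Z_4^d$ and hence orthonormal. So the mean is $A_{jk}$. For the variance it suffices to show that each other pair occurs with probability at most $4/d$.

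The pair $(k,j)$ occurs only if $2(\tau(j)-\tau(k))=0$ in $\mathbb Z_d$, which has probability at most $1/(d-1)$. For any remaining pair, one of $x,y$ lies outside $\{j,k\}$. Given the images of the other indices involved, its image is uniform on at least $\max\{d-3,1\}\ge d/4$ values. At most one of them solves the equation.
\end{proof}

Let $\bar Q$ be the average of $N$ snapshots, each taken in an independently drawn basis of one of these kinds. Hoeffding's inequality for the real and imaginary parts gives
\begin{equation}\label{eq:hoeffding}
\Pr\big[|\bar Q_{jk}-\rho_{jk}|>\epsilon\big]\le4e^{-N\epsilon^2/4}\qquad(j\ne k).
\end{equation}

\subsection{Estimating Off-diagonal Elements without the Factor \texorpdfstring{$\log K$}{log K}}

\begin{lemma}\label{lem:all}
All $d^2$ elements can be estimated from $O(\Lambda/\epsilon^2)$ samples, measured in the computational basis and in random flat bases of either kind.
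\end{lemma}

\begin{proof}
Estimate the diagonal by Lemma~\ref{lem:diag} and compute $\cC$ by Lemma~\ref{lem:screen}. Output $\bar Q_{jk}$ on $\cC$ and zero at all other off-diagonal positions. The set $\cC$ is independent of $\bar Q$. By Eq.~\eqref{eq:hoeffding}, an error larger than $\epsilon$ occurs on $\cC$ with probability at most $16\min\{d,1/\epsilon\}^2e^{-N\epsilon^2/4}$. This is at most $\delta$ for some $N=O(\Lambda/\epsilon^2)$.
\end{proof}

To replace $1/\epsilon$ by $\Delta$, we add bases that pair up indices along a matching, as in Refs.~\cite{flammia,ddb}. Used alone, these bases cost a factor $\Delta$ in the variance. However, their variance is also proportional to $p_j+p_k$. We therefore use them only where $p_j+p_k$ is small, and we use flat bases for the $O(\Delta^2)$ targets that remain.

\begin{lemma}\label{lem:degree}
A target set of maximum degree $\Delta$ can be estimated by nonadaptive single-copy measurements on $3N$ samples, where $N=\lceil8\epsilon^{-2}\ln(32\Delta^2/\delta)\rceil$.
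\end{lemma}

\begin{proof}
Greedy edge coloring splits $\cT$ into $D=2\Delta-1$ matchings, some possibly empty. Measure $N$ copies in the computational basis and $N$ copies in independent random flat bases. For each of the last $N$ copies, choose one of the $D$ matchings and a phase $\zeta\in\{1,i\}$ uniformly. Measure it in the basis formed by the vectors $(\ket j\pm\zeta\ket k)/\sqrt2$, for the edges $j<k$ of the matching, together with the unmatched computational basis vectors.

For an edge $e=\{j,k\}$ with $j<k$, put $w_e=p_j+p_k$. Define $Y_{e,\zeta}=\pm D$ if the matching containing $e$ and the phase $\zeta$ were chosen and the outcome was $(\ket j\pm\zeta\ket k)/\sqrt2$. Otherwise let $Y_{e,\zeta}=0$. Given that choice of basis, the two outcomes have probabilities $w_e/2\pm\mathrm{Re}(\zeta\rho_{jk})$. Therefore
\[
\E Y_{e,\zeta}=\mathrm{Re}(\zeta\rho_{jk}),\qquad \E Y_{e,\zeta}^2=Dw_e/2,\qquad |Y_{e,\zeta}-\E Y_{e,\zeta}|\le2D.
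\]

Put $\hat w_e=\hat p_j+\hat p_k$ and $\mu_e=D\hat w_e$. Each index lies in at most $\Delta$ edges, so
\begin{equation}\label{eq:musum}
\sum_{e\in\cT}\mu_e\le D\Delta\le2\Delta^2 .
\end{equation}
By Lemma~\ref{lem:diag} with $\eta=\epsilon/2$, we have $|\hat w_e-w_e|\le\epsilon$ for all $e$ with probability at least $1-\delta/2$. Condition on such a value of $\hat p$, and distinguish three types of edges.

\textit{(1) $\hat w_e\le\epsilon$.} Output zero. By Eq.~\eqref{eq:psd}, $|\rho_{jk}|\le w_e/2\le\epsilon$.

\textit{(2) $\hat w_e>\epsilon$ and $\mu_e>1$.} Output $\bar Q_{jk}$. By Eq.~\eqref{eq:hoeffding}, the failure probability is at most $4e^{-N\epsilon^2/4}\le4\mu_ee^{-N\epsilon^2/6}$.

\textit{(3) $\hat w_e>\epsilon$ and $\mu_e\le1$.} Output $\bar Y_{e,1}-i\bar Y_{e,i}$, where the bars denote averages over the last $N$ copies. Here $w_e\le2\hat w_e$, so $Y_{e,\zeta}$ has variance at most $\mu_e$. Also $D\epsilon\le\mu_e$. Bernstein's inequality with $t=\epsilon/\sqrt2$ gives
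\[
\Pr\big[|\bar Y_{e,\zeta}-\E Y_{e,\zeta}|>t\big]\le2\exp\Big(-\frac{Nt^2}{2\mu_e+4Dt/3}\Big)\le2\exp\Big(-\frac{N\epsilon^2}{6\mu_e}\Big).
\]
For $u\ge1$ and $0<\mu\le1$ we have $u(1/\mu-1)\ge\ln(1/\mu)$, that is, $e^{-u/\mu}\le\mu e^{-u}$. Taking $u=N\epsilon^2/6$, the failure probability is again at most $4\mu_ee^{-N\epsilon^2/6}$.

By Eq.~\eqref{eq:musum}, the failure probabilities of all edges sum to at most $8\Delta^2e^{-N\epsilon^2/6}\le\delta/2$.
\end{proof}

\subsection{A Matching Lower Bound for Collective Measurements}

The lower bound hides independent signs in one row of $\rho$. Identifying all of them is a problem of coupon-collector type, in the spirit of Ref.~\cite{coupon}. The hard states form an orbit of an abelian group, so the optimal success probability can be bounded by Fourier analysis, as in Refs.~\cite{eldar,arunachalam}. Making the number of copies Poisson distributed turns this bound into a product.

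\begin{lemma}\label{lem:lower}
Suppose that a measurement on $\rho^{\otimes N}$ estimates a target set of maximum degree $\Delta$ for every pure state $\rho$. Then $N=\Omega\big(\epsilon^{-2}\ln(\min\{\Delta,1/\epsilon\}/\delta)\big)$.
\end{lemma}

\begin{proof}
Let $1\le m\le\min\{\Delta,1/\epsilon\}$ be an integer. After relabeling, $\cT$ contains $\{0,1\},\dots,\{0,m\}$. For $s\in\{\pm1\}^m$ put
\[
\ket{\psi_s}=\alpha\ket0+2\epsilon\sum_{k=1}^ms_k\ket k,\qquad \alpha=\sqrt{1-4m\epsilon^2}>\tfrac12 .
\]
The $(0,k)$ element of this state is $2\alpha\epsilon s_k$, and $2\alpha\epsilon>\epsilon$. The signs of the real parts of the estimates therefore reveal $s$ with probability at least $1-\delta$.

\textit{(1) Dependence on $\delta$.} For $m=1$ the two states have overlap $1-8\epsilon^2$. The Helstrom bound gives $(1-8\epsilon^2)^{2N}\le4\delta(1-\delta)$. Since $\delta\le1/3$, this yields
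\begin{equation}\label{eq:twopoint}
N=\Omega\big(\epsilon^{-2}\ln(1/\delta)\big).
\end{equation}

\textit{(2) Dependence on $\Delta$.} Take $m=\min\{\Delta,\lfloor1/\epsilon\rfloor\}$ and $\lambda=2N+16$, and define
\[
\ket{\Psi_s}=\bigoplus_{\nu\ge0}\sqrt{e^{-\lambda}\lambda^\nu/\nu!}\;\ket{\psi_s}^{\otimes\nu}.
\]
Given $\ket{\Psi_s}$, measure $\nu$, and run the protocol on $N$ of the copies if $\nu\ge N$. Chebyshev's inequality gives $\Pr[\nu<N]\le4/\lambda\le1/4$. So $s$ can be identified from $\ket{\Psi_s}$ with probability at least $\frac34\cdot\frac23=\frac12$.

The computational basis vectors of the direct sum are finite words. The amplitude of a word depends on $s$ only through the factor $\prod_ks_k^{n_k}$, where $n_k$ counts the letter $k$. Grouping the words by the parity vector $x\in\{0,1\}^m$ of $(n_1,\dots,n_m)$ gives
\[
\ket{\Psi_s}=\sum_x\Big(\prod_ks_k^{x_k}\Big)\sqrt{q(x)}\,\ket{\varphi_x},
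\]
where the vectors $\ket{\varphi_x}$ are orthonormal and independent of $s$. Here $q$ is the distribution of the parity vector when the word is measured. The counts $n_1,\dots,n_m$ are then independent Poisson variables of mean $4\lambda\epsilon^2$, so
\[
q(x)=\prod_{k=1}^m\frac{1+(-1)^{x_k}\gamma}{2},\qquad\gamma=e^{-8\lambda\epsilon^2}.
\]
Let $F=\sum_x\sqrt{q(x)}\proj{\varphi_x}$. The Cauchy--Schwarz inequality gives $|\langle u|\Psi_s\rangle|^2\le(\tr F)\bra uF\ket u$ for every vector $u$. Hence $\proj{\Psi_s}\le(\tr F)F$, and every POVM $\{\Pi_s\}$ satisfies
\[
2^{-m}\sum_s\bra{\Psi_s}\Pi_s\ket{\Psi_s}\le2^{-m}(\tr F)^2=\Big(\frac{1+\sqrt{1-\gamma^2}}{2}\Big)^m\le e^{-m\gamma^2/4}.
\]
It follows that $m\gamma^2\le4\ln2<3$, so $16(2N+16)\epsilon^2\ge\ln(m/3)$. By Eq.~\eqref{eq:twopoint} we have $\epsilon^{-2}=O(N)$, and therefore $\epsilon^{-2}\ln(2m)=O(N)$. Since $2m\ge\min\{\Delta,1/\epsilon\}$, adding Eq.~\eqref{eq:twopoint} completes the proof.
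\end{proof}

\begin{theorem}\label{thm:samples}
Let $d\ge2$, $0<\epsilon\le1/10$ and $0<\delta\le1/3$.
\begin{enumerate}
\item \emph{Any target set.} For every target set of maximum degree $\Delta$, the least number of samples with which it can be estimated is
\[
\Theta\!\left(\frac1{\epsilon^2}\ln\frac{\min\{\Delta,1/\epsilon\}}{\delta}\right).
\]
\item \emph{All elements.} The least number of samples with which all $d^2$ elements can be estimated is
\[
\Theta\!\left(\frac1{\epsilon^2}\ln\frac{\min\{d,1/\epsilon\}}{\delta}\right).
\]
For $d=2^n$, measurements in a complete set of MUBs attain it.
\end{enumerate}
Both upper bounds are achieved by nonadaptive single-copy measurements. Both lower bounds hold for arbitrary collective measurements, even if the state is promised to be pure.
\end{theorem}

\begin{proof}
For the first upper bound, use Lemma~\ref{lem:degree} if $\Delta\le1/\epsilon$ and Lemma~\ref{lem:all} otherwise. The second upper bound is Lemma~\ref{lem:all}. The lower bounds are Lemma~\ref{lem:lower}, with $\Delta=d-1$ in the second case.
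\end{proof}

\subsection{Comparison with DMP-ST}

Since $\Delta\le K$, Eq.~\eqref{eq:main} never exceeds the $O(\epsilon^{-2}\log(K/\delta))$ bound of Ref.~\cite{wang}. For all elements of an $n$-qubit state, at fixed $\epsilon$ and $\delta$, the earlier bounds grow linearly in $n$, while ours stays bounded. For a band of fixed width around the diagonal, $\Theta(\epsilon^{-2}\log(1/\delta))$ samples suffice, which is the cost of a single element.

\begin{remark}
Lemma~\ref{lem:degree} needs the target set before the experiment. Lemma~\ref{lem:all} and Eq.~\eqref{eq:hoeffding} do not. If $K$ targets are named only afterwards, independently of the data, then $O(\epsilon^{-2}\ln(\min\{K,d,1/\epsilon\}/\delta))$ samples suffice. This is optimal as a function of $K$, by Lemma~\ref{lem:lower} applied to a set with $\min\{K,d-1\}$ targets in one row.
\end{remark}

\section{Entrywise Estimation with Few Measurement Configurations}

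\subsection{Motivation and Earlier Bounds}

Repeating a measurement is often much cheaper than changing it. A \emph{configuration} here is an orthonormal basis of $\mathbb C^d$, that is, a unitary on one copy followed by computational-basis readout, without ancillas. It is a \emph{Clifford basis} if the unitary is Clifford. We ask how many distinct bases are needed to estimate all elements.

DMP-ST draws a new basis for each copy. With MUBs it therefore uses $O(\min\{d,\epsilon^{-2}\log(d/\delta)\})$ bases. Reusing bases in shadow estimation was analyzed in Refs.~\cite{helsen,zhouliu,chookim}. For the standard estimator, reuse of Clifford bases does not help in the worst case. For unitary $4$-designs, the variance bounds in those works, combined with median-of-means estimation, give $O((1+1/(d\epsilon^2))\log(d/\delta))$ bases. Up to logarithms, we replace the terms $\epsilon^{-2}$ and $1/(d\epsilon^2)$ by their square roots, and show that no further reduction is possible.

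\subsection{Our Approach: Subtracting a Reference Matrix}

The fluctuation due to the choice of basis shrinks if one subtracts the prediction of a reference $\sigma$ close to $\rho$. This is the idea of common randomized measurements~\cite{vermersch}. Cho and Kim~\cite{chokim26} iterate it, under the name shadow bootstrapping, for pure and low-rank tomography. We iterate it without any assumption on $\rho$.

Fix a Hermitian matrix $\sigma$. Draw $S$ independent flat bases $B_1,\dots,B_S$ of one of our two kinds, and measure $M$ copies in each. Let $\bar Q_s$ be the average snapshot in $B_s$. For $j\ne k$ set
\begin{equation}\label{eq:G}
G_{jk}=\sigma_{jk}+\frac1S\sum_{s=1}^S\big(\bar Q_s-\Phi_{B_s}(\sigma)\big)_{jk}.
\end{equation}
With $A=\rho-\sigma$, the error $G_{jk}-\rho_{jk}$ is the $(j,k)$ entry of $J_1+J_2$, where
\begin{equation}\label{eq:J}
J_1=\frac1S\sum_s\big(\Phi_{B_s}(A)-\E\,\Phi_{B_s}(A)\big),\qquad
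J_2=\frac1S\sum_s\big(\bar Q_s-\Phi_{B_s}(\rho)\big).
\end{equation}
Given the bases, $J_1$ is fixed and $J_2$ is an average of $SM$ independent centered snapshots. Hence
\begin{equation}\label{eq:mse}
\E|G_{jk}-\rho_{jk}|^2\le\frac{V_{jk}(\rho-\sigma)}{S}+\frac1{SM}.
\end{equation}

We raise the confidence by the usual \emph{median rule}. Suppose that $L$ independent estimates of a complex number each have mean squared error at most $\eta^2/16$. Take the medians of their real and imaginary parts. The result has error at most $\eta$, except with probability at most $e^{-L/8}$. Indeed, each estimate is within $\eta/2$ with probability at least $3/4$, and Hoeffding's inequality shows that more than half of them are.

In the protocols below, the reference affects only the post-processing. All bases and shot counts are fixed before the experiment.

\subsection{Clifford Configurations}

By Eq.~\eqref{eq:varmub}, only the elements with the same value of $j+k$ interfere under MUB measurements. By positivity, their moduli sum to at most one. This lets us halve the entrywise error repeatedly by thresholding, a strategy familiar from sparse Fourier transforms~\cite{indyk}.

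\begin{theorem}\label{thm:clifford}
Let $d=2^n$.
\begin{enumerate}
\item All elements can be estimated from the optimal $O(\Lambda/\epsilon^2)$ samples with $O(\min\{d,\Lambda/\epsilon\})$ bases, chosen nonadaptively from the complete set of MUBs.
\item Every protocol that estimates all elements with Clifford bases selected before the experiment, possibly at random, needs $\Omega(\min\{d,1/\epsilon\})$ bases. This holds however many samples it uses.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{(1) Upper bound.} There are only $d+1$ bases in the set. If $d\le1/\epsilon$, Lemma~\ref{lem:all} therefore suffices. Assume $d>1/\epsilon$. Estimate the diagonal by Lemma~\ref{lem:diag}, compute $\cC$ by Lemma~\ref{lem:screen}, and condition on a set $\cC$ that satisfies Eq.~\eqref{eq:screen}.

Call a Hermitian matrix $\sigma$ with zero diagonal \emph{$\eta$-good} if
\[
|\sigma_{jk}-\rho_{jk}|\le\min\{\eta,|\rho_{jk}|\}\qquad\text{for all }j\ne k.
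\]
The zero matrix is $\eta$-good for every $\eta\ge1$. We show how to pass from a $2\eta$-good matrix $\sigma$ to an $\eta$-good matrix $\sigma'$, for $\epsilon\le\eta\le1$.

For $a=j+k\ne0$, Eqs.~\eqref{eq:varmub} and~\eqref{eq:psd} give
\[
V_{jk}(\rho-\sigma)\le2\eta\sum_x|\rho_{x+a,x}|\le2\eta .
\]
With $S=\lceil256/\eta\rceil$ and $M=\lceil1/\eta\rceil$, the right side of Eq.~\eqref{eq:mse} is at most $\eta^2/64$. The median rule over $L$ repetitions yields numbers $g_{jk}$ with $|g_{jk}-\rho_{jk}|\le\eta/2$ on all of $\cC$, except with probability at most $4\epsilon^{-2}e^{-L/8}$.

For $(j,k)\in\cC$ with $j<k$, let $\sigma'_{jk}$ be the point nearest to $0$ in the closed disc of radius $\eta/2$ around $g_{jk}$. Complete $\sigma'$ by Hermitian symmetry and by zeros outside $\cC$. The disc contains $\rho_{jk}$, so $|\sigma'_{jk}-\rho_{jk}|\le\eta$. Projection onto the disc does not increase distances, sends $0$ to $\sigma'_{jk}$, and fixes $\rho_{jk}$. So also $|\sigma'_{jk}-\rho_{jk}|\le|\rho_{jk}|$. Outside $\cC$ the error is $|\rho_{jk}|\le\epsilon\le\eta$. Thus $\sigma'$ is $\eta$-good.

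Let $T=\lceil\log_2(1/\epsilon)\rceil$. Starting from zero, apply this step with $\eta=2^{T-1}\epsilon,\dots,2\epsilon,\epsilon$. The choice $L=\lceil8\ln(4T/\epsilon^2\delta)\rceil=O(\Lambda)$ makes the total failure probability of these steps at most $\delta$. A step uses $O(L/\eta)$ bases and $O(L/\eta^2)$ samples. The geometric sums are $O(\Lambda/\epsilon)$ and $O(\Lambda/\epsilon^2)$.

\textit{(2) Lower bound.} Let $m=\min\{d/2,\lfloor1/(200\epsilon)\rfloor\}$. At least one basis is always needed, so we may assume $m\ge1$. Suppose that the protocol uses at most $m/20$ bases. We construct a random state on which it succeeds with probability less than $2/3$.

Choose $a\in\mathbb F_2^n\setminus\{0\}$ uniformly, and pick $m$ disjoint pairs $\{x_i,x_i+a\}$ by any fixed rule. For $\theta\in[-1,1]^m$ define the state
\[
\rho_\theta=\frac1{2m}\sum_{i=1}^m\Big(\proj{x_i}+\proj{x_i+a}+\theta_i\ket{x_i}\bra{x_i+a}+\theta_i\ket{x_i+a}\bra{x_i}\Big).
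\]
Draw $\theta$ with density $g^2$, where $g(\theta)=\prod_i\cos(\pi\theta_i/2)$ on the cube and $g=0$ outside. The bases are independent of $(a,\theta)$, so we may condition on them.

The projectors of a Clifford basis lie in the span of the identity and $d-1$ other Pauli operators $X^{a'}Z^w$. The expectation of such an operator in $\rho_\theta$ does not depend on $\theta$ unless $a'=a$. If $a'=a$, it is a real linear function of $\theta$. On average over $a$, each basis contributes at most one operator with $a'=a$. By Markov's inequality, with probability at least $9/10$ there are at most $m/2$ such operators in total. Fix such an $a$.

The common kernel of the corresponding linear functions has dimension at least $m/2$. Its orthogonal projector $\Pi$ therefore has a diagonal entry $\Pi_{ii}\ge1/2$. Let $h$ be the $i$th column of $\Pi$, rescaled to Euclidean length $1/20$. Then $h_i=\sqrt{\Pi_{ii}}/20>1/30$. If $\theta$ and $\theta+h$ both lie in the cube, the states $\rho_\theta$ and $\rho_{\theta+h}$ produce identically distributed data. Yet one of their elements differs by more than $1/(60m)>2\epsilon$. Let $f(\theta)$ be the success probability on $\rho_\theta$, and set $f=0$ outside the cube. We have shown that $f(\theta)+f(\theta+h)\le1$ for all $\theta\in\mathbb R^m$.

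Write $f_h=f(\cdot+h)$ and $g_h=g(\cdot+h)$. Then
\[
2\int fg^2=\int fg^2+\int f_hg_h^2\le1+\frac12\int|g_h^2-g^2|\le1+\|g_h-g\|_{L^2}.
\]
The function $g$ is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each of norm $\pi/2$. Hence $\|g_h-g\|_{L^2}\le\|h\cdot\nabla g\|_{L^2}=\pi/40<0.08$. The overall success probability is thus at most $0.1+0.54<2/3$, a contradiction.
\end{proof}

\subsection{Arbitrary Configurations}

For permuted Fourier bases, Eq.~\eqref{eq:varfourier} calls for a reference that is close to $\rho$ in Frobenius norm. The next lemma supplies one. It combines the bootstrapping of Ref.~\cite{chokim26} with projected least squares~\cite{guta}.

We use two standard inequalities. First, a real polynomial $f$ of degree at most two in independent uniform signs satisfies, for $q\ge2$~\cite[Theorem~9.21]{odonnell},
\begin{equation}\label{eq:bonami}
(\E|f|^q)^{1/q}\le(q-1)(\E f^2)^{1/2}.
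\end{equation}
Second, by symmetrization and the matrix Khintchine inequality~\cite{tropp}, independent bounded Hermitian $d\times d$ random matrices $Y_i$ satisfy
\begin{equation}\label{eq:khintchine}
\E\Big\|\sum_i(Y_i-\E Y_i)\Big\|^2\le C\ell\;\E\Big\|\sum_iY_i^2\Big\|.
\end{equation}

\begin{lemma}\label{lem:pilot}
Let $R\ge1$ be a power of two. With $O(\ell^3R)$ nonadaptive bases and $O(\ell^2dR^2)$ samples one can compute a state $\sigma$ such that $\E\|\sigma-\rho\|_F^2\le1/R$. For $R=1$ no measurement is needed.
\end{lemma}

\begin{proof}
\textit{(1) One basis.} For Hermitian $A$ and a permuted Fourier basis $B$, the eigenvalues of $\Phi_B(A)$ are $\tr A+f_b$, where
\[
f_b=\sum_{x\ne y}A_{xy}\,\omega^{b(\tau(y)-\tau(x))}\,\bar z_xz_y .
\]
Multiplying the $z_x$ by independent uniform signs does not change their distribution. As a function of these signs, $f_b$ is a real polynomial of degree two with second moment at most $2\|A\|_F^2$. Equation~\eqref{eq:bonami} with $q=2\ell$ gives
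\[
\E\max_bf_b^2\le\Big(\sum_b\E|f_b|^q\Big)^{2/q}\le d^{1/\ell}\cdot2q^2\|A\|_F^2\le C\ell^2\|A\|_F^2 .
\]
Consequently $\E\|\Phi_B(A)\|^2\le C\ell^2\|A\|_F^2$ if $\tr A=0$, and $\E\|\Phi_B(\rho)\|\le C\ell$.

\textit{(2) One round.} Let $\sigma$ be a state and let $N=SM\ge d$. Define the off-diagonal part of $G$ by Eq.~\eqref{eq:G}. Let its diagonal be the frequencies $\hat p$ from $N$ further computational-basis measurements. Both matrices in Eq.~\eqref{eq:J} have zero diagonal, so
\[
G-\rho=\mathrm{diag}(\hat p-p)+J_1+J_2 .
\]
The first term has mean squared norm at most $\sum_j\E(\hat p_j-p_j)^2\le1/N$. Since $\rho-\sigma$ is traceless, Eq.~\eqref{eq:khintchine} and part (1) give $\E\|J_1\|^2\le C\ell^3\|\rho-\sigma\|_F^2/S$.

For $J_2$, apply Eq.~\eqref{eq:khintchine} to the $N$ snapshots, conditionally on the bases. A snapshot satisfies $Q^2=dQ$, and the average of all snapshots is $J_2+S^{-1}\sum_s\Phi_{B_s}(\rho)$. With $u^2=\E\|J_2\|^2$ we obtain $u^2\le C\ell(d/N)(u+\ell)$. As $d/N\le1$, this implies $u^2\le C\ell^2d/N$. Altogether, for an absolute constant $C_0\ge1$,
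\begin{equation}\label{eq:opnorm}
\E\|G-\rho\|^2\le C_0\Big(\frac{\ell^3\|\rho-\sigma\|_F^2}{S}+\frac{\ell^2d}{SM}\Big).
\end{equation}
Let $\sigma'$ be the state nearest to $G$ in Frobenius norm. Convexity gives $\tr[(G-\sigma')(\rho-\sigma')]\le0$. Since $\sigma'-\rho$ has trace norm at most $2$,
\begin{equation}\label{eq:projection}
\|\sigma'-\rho\|_F^2\le\tr[(G-\rho)(\sigma'-\rho)]\le2\|G-\rho\|.
\end{equation}

\textit{(3) Iteration.} The state $I/d$ has squared error at most $1$. Suppose $\E\|\sigma-\rho\|_F^2\le1/r$ with $r\ge1$. Run one round on fresh data with $S=\lceil32C_0\ell^3r\rceil$ and $M=\lceil dr/\ell\rceil$. Equation~\eqref{eq:opnorm} gives $\E\|G-\rho\|^2\le1/(16r^2)$. Equation~\eqref{eq:projection} and Jensen's inequality then give $\E\|\sigma'-\rho\|_F^2\le1/(2r)$. The round uses $O(\ell^3r)$ bases and, because $d\ge\ell$, only $O(\ell^2dr^2)$ samples. Summing over $r=1,2,4,\dots,R/2$ proves the lemma.
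\end{proof}

\begin{theorem}\label{thm:bases}
Let $d\ge2$.
\begin{enumerate}
\item All elements can be estimated from the optimal $O(\Lambda/\epsilon^2)$ samples with
\[
O\!\left(\Lambda\Big(1+\frac{\ell^2}{\epsilon\sqrt d}\Big)\right)
\]
bases, chosen nonadaptively at random. If $d\ge192/(\epsilon^4\delta)$, the computational basis and one random basis suffice.
\item Every protocol that estimates all elements needs
\[
\Omega\!\left(\frac1\ell\min\Big\{d,\frac1{\epsilon\sqrt d}\Big\}\right)
\]
bases. This holds even if the bases are chosen adaptively and the number of samples is unlimited.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{(1) Upper bound.} By Lemmas~\ref{lem:diag} and~\ref{lem:screen}, it suffices to estimate the elements in $\cC$. Put $\kappa=1/(\epsilon\sqrt d)$. If $\kappa<\ell$, take $R=1$. Otherwise let $R$ be the largest power of two not exceeding $\kappa/\ell$. In both cases $R\ge\kappa/(2\ell)$, and Lemma~\ref{lem:pilot} uses $O(\ell^2\kappa)$ bases and $O(d\kappa^2)=O(\epsilon^{-2})$ samples.

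Use its output as the reference in Eq.~\eqref{eq:G}, with permuted Fourier bases, $S=\lceil128\kappa^2/R\rceil$ and $M=\lceil32/(\epsilon^2S)\rceil$. Then $S=O(1+\ell\kappa)$ and $SM\le32\epsilon^{-2}+S=O(\epsilon^{-2})$. Averaging Eqs.~\eqref{eq:mse} and~\eqref{eq:varfourier} over the reference gives
\[
\E|G_{jk}-\rho_{jk}|^2\le\frac{4}{dRS}+\frac1{SM}\le\frac{\epsilon^2}{16}\qquad(j\ne k).
\]
Repeat the whole procedure, including the construction of the reference, $L=O(\Lambda)$ times independently. The median rule and a union bound over $\cC$ prove the first claim.

Now let $d\ge192/(\epsilon^4\delta)$, and draw one permuted Fourier basis $B$. By Eq.~\eqref{eq:varfourier} and Chebyshev's inequality, $|\Phi_B(\rho)_{jk}-\rho_{jk}|\le\epsilon/2$ on all of $\cC$, except with probability at most $4\epsilon^{-2}\cdot16/(d\epsilon^2)\le\delta/3$. Given $B$, Hoeffding's inequality shows that the average of $O(\Lambda/\epsilon^2)$ snapshots is within $\epsilon/2$ of $\Phi_B(\rho)$ on all of $\cC$, except with probability $\delta/3$. The remaining $\delta/3$ covers Lemmas~\ref{lem:diag} and~\ref{lem:screen}.

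\textit{(2) Lower bound.} We use a Gaussian-channel argument of the kind known from sparse recovery~\cite{price}. Let $r=\lfloor\min\{d/2,1/(10\epsilon\sqrt d)\}\rfloor$. If $r<2$, the claim follows because at least one basis is needed. Otherwise let $m=d-r\ge d/2$. For a uniformly random sign matrix $\xi=(\xi_{kj})$, with $0\le j<r\le k<d$, define
\[
\ket{u_j}=\frac1{\sqrt2}\Big(\ket j+\frac1{\sqrt m}\sum_{k=r}^{d-1}\xi_{kj}\ket k\Big),\qquad
\rho_\xi=\frac1{2r}\sum_{j=0}^{r-1}\proj{u_j}+\frac I{2d}.
\]
The $(k,j)$ element of $\rho_\xi$ is $\xi_{kj}/(4r\sqrt m)$.

Let $W$ be an independent centered isotropic Gaussian vector in the real Euclidean space of traceless Hermitian matrices, with standard deviation $\beta=1/(16d^3)$ in each direction. Put $\rho=\rho_\xi+W$. By Markov's inequality, $\|W\|_F\le4\beta d=1/(4d^2)$ with probability at least $15/16$. On this event $\rho$ is a state, and
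\[
\xi_{kj}\,\mathrm{Re}\,\rho_{kj}\ge\frac1{4r\sqrt d}-\frac1{4d^2}\ge\frac1{8r\sqrt d}>\epsilon .
\]
The protocol therefore recovers $\xi$ with probability at least $\frac{15}{16}\cdot\frac23>\frac12$.

Suppose that it uses at most $S$ bases. Whenever it selects a new basis, reveal the $d$ exact outcome probabilities. From these it can simulate any number of shots. If $\rho$ is not a state, reveal the same linear functions of $\rho$, and declare failure if the simulation cannot be completed within $S$ bases. We obtain a procedure that recovers $\xi$ with probability greater than $1/2$ from at most $Sd$ adaptive queries $\tr(H\rho)$, with $H$ Hermitian. Since $\tr\rho=1$ is known, Gram--Schmidt orthogonalization lets us assume that the successive queries $H$ are traceless and orthonormal.

Condition on the internal randomness of the procedure and on the earlier answers. The next query $H$ is then determined. It is orthogonal to the earlier ones, so $\tr(HW)$ is a centered Gaussian of variance $\beta^2$, independent of $\xi$. Also $|\tr(H\rho_\xi)|\le1$. By the capacity formula for the Gaussian channel, the answer carries at most $\frac12\ln(1+\beta^{-2})\le C\ell$ nats of information about $\xi$. The chain rule and Fano's inequality give
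\[
CSd\,\ell\ge\Big(\frac{rm}2-1\Big)\ln2\ge\frac{rd}{8}\ln2 ,
\]
where we used $r\ge2$ and $d\ge4$. Hence $S=\Omega(r/\ell)$.
\end{proof}

\begin{remark}
Let $d=2^n$ and fix $\delta$. For $d\le\epsilon^{-2/3}$ use the $d+1$ MUBs, and for larger $d$ use Theorem~\ref{thm:bases}. Then $O(\epsilon^{-2/3}\log^3(1/\epsilon))$ bases suffice for every $n$, with the optimal number of samples. When $d$ is within a factor of two of $\epsilon^{-2/3}$, the lower bound is $\Omega(\epsilon^{-2/3}/\log(1/\epsilon))$. So the exponent $2/3$ is exact. For large $d$, two bases suffice, whereas nonadaptive Clifford protocols need $\Omega(1/\epsilon)$.
\end{remark}

\subsection{Computational Cost}

The estimate in Lemma~\ref{lem:all} is sparse. It has at most $4/\epsilon^2$ nonzero off-diagonal entries, and for $d>1/\epsilon$ their positions are found by sorting the observed computational-basis outcomes by frequency. For MUBs, an entry of a snapshot is a ratio of two amplitudes of a stabilizer state, so it can be computed in $\mathrm{poly}(n)$ time. A description of all $4^n$ estimates therefore takes $O(\Lambda\epsilon^{-4})\,\mathrm{poly}(n)$ arithmetic operations. Theorem~\ref{thm:bases} counts only samples and bases. We make no claim about the gate cost of permuted Fourier bases.

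\section{Conclusion}

The number of samples needed to estimate a set of off-diagonal density matrix elements depends on that set only through its largest number of targets in one row. This dependence is logarithmic and saturates at $1/\epsilon$. Equation~\eqref{eq:main} gives the optimum up to absolute constants, and neither adaptivity nor entanglement between copies improves it. In particular, the $\log d$ in earlier entrywise reconstructions can be replaced by $\log\min\{d,1/\epsilon\}$ with the same MUB measurements, and by nothing of smaller order.

The optimal number of samples is compatible with far fewer configurations than one per copy. On qubit systems, our upper and lower bounds on their number agree up to logarithmic factors, both for nonadaptive Clifford bases and for arbitrary bases. We have not determined these logarithmic factors, nor whether adaptivity reduces the number of Clifford bases.

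\end{document}
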